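\documentclass[11pt, reqno]{amsart}

\usepackage{amsfonts, amssymb}
\usepackage{hyperref}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\takerfee}{c_{\mathrm{taker}}}
\newcommand{\makerfee}{c_{\mathrm{maker}}}
\newcommand{\eps}{\varepsilon}

\title{The cost of latency under optimal limit order repricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A limit order that reaches the exchange with a delay may be marketable on
arrival, and then pays the taker fee. We determine what this costs a seller of
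one share who reprices optimally. The bid is a Brownian motion, the latency
$\ell$ is constant, and the deadline is $T$. The seller may send $n$ order
messages at arbitrary stopping times, with any number of them in flight. Under
exponential utility with risk aversion $\lambda>0$, and with $T$, $\lambda$, $n$
and the fees fixed, the least loss of certainty equivalent is asymptotic, as
$\ell\to0$, to an explicit constant times $(\ell\log(1/\ell))^{1-2^{-n}}$. A
scalar recursion gives the leading term uniformly for $n\le\ell^{-\nu}$, $\nu<1$.
Among budgets $n=\ell^{-o(1)}$, the loss is asymptotic to
$\lambda\ell\log(1/\ell)$ exactly when $n-\log_2\log(1/\ell)\to\infty$. For a
risk-neutral seller, we find the logarithmic asymptotics of the least probability
of paying the taker fee as $T/\ell\to\infty$, uniformly in $n$, with an explicit
rate function. When $n/\sqrt{T/\ell}\to\infty$ and $\log n=o(\sqrt{T/\ell})$, this
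probability is $\exp(-(1+o(1))\pi\sqrt{T/(8\ell)})$. Explicit repricing policies
attain these asymptotics.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A trader who sells through a limit order book can rest an order and collect the
maker rebate, or trade against the best bid and pay the taker fee. Latency blurs
this choice. An order reaches the book some time $\ell$ after its price was
chosen, and if the bid has moved past that price in the meantime, it is executed
as a market order. The effect can be large. In the market replay of \cite{Mac},
adding delay raises the share of a passive algorithm's quantity that fills on
arrival from $1.1\%$ to $27.3\%$.

Ma, Saggese and Smith \cite{MSS} isolate this effect in a simple model. The bid
is a Brownian motion, one share has to be sold by a deadline, and the seller has
exponential utility. A high limit price prolongs the exposure to price risk, and a
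low one risks the taker fee. They divide the horizon into equal windows, send one
order per window, and compute the limit prices numerically by backward induction.
This leaves open how the loss depends on the latency, and what a seller can
achieve who is free to choose when to reprice.

We answer both questions for small latency, in the same price and fee model. The
seller has a budget of $n$ messages, which reflects the limits that exchanges
place on order traffic. Messages may be sent at any stopping times, without waiting
for earlier ones to arrive. With unit volatility, the results are as follows.
\begin{enumerate}
\item \emph{Risk aversion $\lambda>0$, with horizon and fees fixed, as $\ell\to0$}
(Theorem \ref{thm:averse} and Corollary \ref{cor:averse}). For fixed $n$, the
least loss of certainty equivalent is asymptotic to an explicit constant times
\[
  \big(\ell\log(1/\ell)\big)^{1-2^{-n}}.
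\]
We find the leading term uniformly for $n\le\ell^{-\nu}$, for any $\nu<1$. Slightly
more than $\log_2\log(1/\ell)$ messages bring the loss down to
$\lambda\ell\log(1/\ell)$, and no budget $n=\ell^{-o(1)}$ improves on this at leading
order. For $n\ge\ell^{-\nu}$ with $\nu>1$, the loss is asymptotic to
$\lambda\ell/2$.
\item \emph{Risk neutrality, as $T/\ell\to\infty$} (Theorem \ref{thm:neutral}).
The least probability $p^*$ of paying the taker fee by the deadline $T$ satisfies
\[
  \log(1/p^*)\sim \sqrt{T/\ell}\;F\big(n\sqrt{\ell/T}\big)+\log n
\]
uniformly in $n\ge1$. The function $F$ is given by one quadrature and increases
from $0$ to $\pi/\sqrt8$.
\end{enumerate}
The freedom to choose the repricing times changes the order of the answer. With a
fixed number of equal windows, the risk-averse loss is at least of order
$\sqrt{\ell\log(1/\ell)}$, and order $\ell\log(1/\ell)$ requires at least of order
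$1/(\ell\log(1/\ell))$ windows (Proposition \ref{prop:windows}).

The closest earlier asymptotic formula for the cost of latency is that of Moallemi
and Sa\u{g}lam \cite{MS}, which has order $\sqrt{\ell\log(1/\ell)}$. Their passive
fills come from a Poisson flow of impatient buyers, so the mechanism differs from
ours. Latency has also been studied for order placement under adverse selection
\cite{LM}, for market making \cite{GW}, and for liquidity takers \cite{CJS,CS}.
The risk that a passive order becomes marketable is discussed in \cite{FR}.
Control problems with several pending orders are characterized by dynamic
programming in \cite{BP} and \cite{BHS}. There the pending orders are part of the
state, which makes explicit solutions hard to obtain.

Some features of our answers are familiar from other fields. In Bartroff's work on
multistage sampling of a Brownian motion with drift \cite{Ba}, the stage sizes are
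iterates of $x\mapsto\sqrt{x\log x}$, and the factors $1-2^{-k}$ enter the Gaussian
quantiles as they do here. A doubly logarithmic number of rounds also suffices in
batched bandit problems \cite{PRCS}. Our policies reprice when the bid has moved a
prescribed distance away, as do trailing stops \cite{GI} and threshold resetting
\cite{BMP}. We use no results from these papers.

Our lower bounds rest on two observations. First, raising or cancelling a quote
never helps. Second, a message that lowers the quote by a small amount $h$ carries
a market fill probability at least proportional to $h^2$, whatever else is in
flight. Together they allow us to verify optimality with functions of a single
price variable, and the pending orders drop out.

The paper is organized as follows. Section \ref{sec:model} sets up the model and
bounds the risk of a market fill from both sides. Section \ref{sec:averse} treats
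the risk-averse seller and Section \ref{sec:neutral} the risk-neutral seller.
Supporting calculations are in the Appendix.

As in \cite{MSS}, the latency and spread are constant, and we leave out queue
position, tick size and partial fills. Post-only orders, which the exchange rejects
if they are marketable, are not available to the seller.

\section{The price and order model}
\label{sec:model}

\subsection{Formalism}

The bid $B_t$ is a standard Brownian motion with respect to a filtration $(\cF_t)$
satisfying the usual conditions, with $B_0=0$. The filtration may carry extra
randomization. We write $f$ and $\Phi$ for the standard normal density and
distribution function. Fix $0<\ell<T$. A \emph{policy with budget $n$} operates as
follows.
\begin{itemize}
\item Messages are sent at stopping times $\sigma_1\le\dots\le\sigma_n$ with values
in $[0,T-\ell)\cup\{\infty\}$. The finite ones are distinct, and $\sigma_i=\infty$
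means that message $i$ is not sent.
\item Message $i$ carries an $\cF_{\sigma_i}$-measurable price
$y_i\in[-\infty,\infty]$. The price $-\infty$ is a market order and $+\infty$ is a
cancellation. We call $y_i-B_{\sigma_i}$ the \emph{offset}.
\item Each message arrives after time $\ell$ and replaces the resting order. Let
$X_t$ be the last price sent up to time $t$, with $X_t=\infty$ before the first
message. The quote on the book is then $Y_t=X_{t-\ell}$.
\item The share is sold, at the bid, at time
$\tau=T\wedge\inf\{t\ge0: B_t\ge Y_t\}$. Later arrivals have no effect.
\item If $\tau<T$, the sale is a \emph{limit fill} when $B_\tau=Y_\tau$ and a
\emph{market fill} when $B_\tau>Y_\tau$. If $\tau=T$, the share is sold by a final
market order, which does not count toward the budget.
\end{itemize}
Thus the taker fee is paid on the event
\[
  A=\{\tau=T\}\cup\{B_\tau>Y_\tau\}.
\]

\begin{remark}[Scaling]
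Volatility $\Sigma$ is reduced to volatility one by replacing $\ell$ and $T$ with
$\Sigma^2\ell$ and $\Sigma^2T$.
\end{remark}

\subsection{The reward function}

Let $s$ be the spread, and assume $\kappa=\takerfee-\makerfee>0$. The stage rewards
of \cite{MSS} add up to $B_\tau-\frac s2-\makerfee-\kappa\one_A$. We measure the
certainty equivalent of this reward against $-\frac s2-\makerfee$, the reward for an
immediate limit fill. The resulting \emph{loss} is
\[
  L=\frac1\lambda\log\E\, e^{-\lambda B_\tau+\lambda\kappa\one_A}\quad(\lambda>0),
  \qquad\qquad L=\kappa P(A)\quad(\lambda=0).
\]
Let $L^*$ be its infimum over all policies with budget $n$. Without latency the
infimum would be zero, so $L^*$ is the cost of latency.

Let $Q$ have density $e^{-\lambda B_T-\lambda^2T/2}$ with respect to $P$ on $\cF_T$.
Under $Q$ the bid has drift $-\lambda$, and $Q=P$ when $\lambda=0$. For $\lambda>0$
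we have $\E\, e^{-\lambda B_\tau+\lambda\kappa\one_A}=\E^Qe^{\lambda^2\tau/2+\lambda\kappa\one_A}$.
Therefore
\begin{equation}\label{eq:cost}
  L=\frac1\lambda\log\Big(1+\frac{\lambda^2}{2}\cost\Big),\qquad
  \cost=\E^Q\Big[\int_0^\tau e^{\lambda^2t/2}\,dt+Ke^{\lambda^2\tau/2}\one_A\Big],
  \qquad K=\frac{2(e^{\lambda\kappa}-1)}{\lambda^2}.
\end{equation}

Call a policy \emph{monotone} if $X$ is nonincreasing.

\begin{lem}\label{lem:monotone}
Replacing each $y_i$ by $\min(y_1,\dots,y_i)$ gives a monotone policy whose sale
time $\tau'$ and fee event $A'$ satisfy $\tau'\le\tau$ and $A'\subset A$. In
particular, the loss does not increase.
\end{lem}

\begin{proof}
The new quote $Y'$ is the running minimum of $Y$, so $\tau'\le\tau$, and $\tau'=T$
implies $\tau=T$. Suppose that $\tau'<T$ and $B_{\tau'}>Y'_{\tau'}$. By continuity of
$B$ we have $B_{\tau'}\le Y'_{\tau'-}$, so $Y'$ jumps down at $\tau'$. Hence
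$Y_{\tau'}=Y'_{\tau'}$, and the original policy has a market fill at the same time.
The last claim follows from \eqref{eq:cost}, or directly when $\lambda=0$.
\end{proof}

\begin{remark}
Cancellations do not change the running minimum. Our lower bounds therefore remain
true if cancellations and expiries are free, and so they cover the window policies
of \cite{MSS}.
\end{remark}

\subsection{Risk of execution as a market order}

Throughout this subsection, $0\le\lambda\sqrt\ell\le1$. We use the standard fact that
a Brownian bridge of duration $t$, whose endpoints lie at distances $d_0,d_1>0$
below a straight line, stays below the line with probability
\begin{equation}\label{eq:bridge}
  1-e^{-2d_0d_1/t}.
\end{equation}

\begin{lem}\label{lem:fill}
Suppose that a monotone policy sends a message at time $\sigma$ which lowers $X$ by
$h\in(0,\infty]$ and has offset at most $x\sqrt\ell$, where $x\ge0$. Suppose that
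$B_t<X_t$ for $t<\sigma$ and that $X_{\sigma-}-B_\sigma\ge\sqrt\ell$. Then the
$Q$-probability, given $\cF_\sigma$, that this message results in a market fill is
at least
\[
  \tfrac14\min(h/\sqrt\ell,1)^2\,f(x+2).
\]
\end{lem}

\begin{proof}
Rescale so that $\ell=1$; the drift then lies in $[-1,0]$. Put $h'=\min(h,1)$,
$H=\min(X_{\sigma-}-B_\sigma,\,x+1)\ge1$ and $W_t=B_{\sigma+t}-B_\sigma$. Consider the
event that $W<H$ on $[0,1]$ and $H-h'<W_1<H-h'/2$.

By monotonicity, $Y_t\ge X_t>B_t$ for $t<\sigma$, and $Y_t\ge X_{\sigma-}$ for
$t<\sigma+1$. So on this event there is no fill before $\sigma+1$. For either value
of $H$, the offset is at most $H-h'$, so there is a market fill at $\sigma+1$.

The interval for $W_1$ has length $h'/2$ and lies in $[0,x+1]$, where the density of
$W_1$ is at least $f(x+2)$. Given such an endpoint, \eqref{eq:bridge} shows that $W$
stays below $H$ with probability at least $1-e^{-h'}\ge h'/2$.
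\end{proof}

We now turn this into a verification tool. For a monotone policy, let
$k_t=n-\#\{i:\sigma_i\le t\}$ be the number of messages left, and set
\[
  D_t=X_t-B_t-\sqrt\ell\,(1+k_t/n),\qquad D_{0-}=\infty,\qquad
  \rho=\inf\{t\ge 0:D_t\le0\}.
\]
Apart from a small shift, $D$ is the distance from the bid to the last price sent.
The shift decreases with each message, so that very small repricings do not lower
$D$. For $t<\rho$ we have $B_t<X_t\le Y_t$. Hence
\begin{equation}\label{eq:rho}
  \tau\ge\rho\wedge T.
\end{equation}

\begin{lem}\label{lem:verify}
Let $u_k(t,d)$, for $0\le k\le n$, $0\le t\le T$ and $d\in[-\infty,\infty]$, be
bounded measurable functions that are nondecreasing in $d$ and satisfy
$u_{k-1}\ge u_k$. Suppose that there are $z_k(t)\ge0$ and a constant $\Gamma$ such
that, for $1\le k\le n$ and $d>d'$,
\begin{align}
  u_{k-1}(t,z_k(t))&\ge u_k(t,\infty),\label{eq:V1}\\
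  u_k(t,d)-u_k(t,d')&\le\Gamma\, f\Big(\frac{z_k(t)}{\sqrt\ell}+4\Big)
  \min\Big(\frac{d-d'}{\sqrt\ell},1\Big).\label{eq:V2}
\end{align}
For a monotone policy, let $S$ be the total size of the downward jumps of
$u_{k_t}(t,D_t)$ at the finite times $\sigma_i\le\rho$. Then
$\E^QS\le4n\Gamma\,Q(A)$.
\end{lem}

\begin{proof}
Consider a message sent at $\sigma\le\rho$ with $k$ messages left beforehand. Let it
lower $X$ by $h\ge0$, and put $z=z_k(\sigma)$. If $h\le\sqrt\ell/n$, then $D$ does not
decrease, so there is no downward jump. If $D_\sigma\ge z$, there is none by
\eqref{eq:V1}.

Otherwise $h'=\min(h/\sqrt\ell,1)\ge1/n$, and the offset is less than $z+2\sqrt\ell$.
Since $D$ falls by at most $h$, \eqref{eq:V2} bounds the downward jump by
\[
  \Gamma f(z/\sqrt\ell+4)\,h'\le n\Gamma f(z/\sqrt\ell+4)\,h'^2 .
\]
As $D_{\sigma-}\ge0$, Lemma \ref{lem:fill} applies with $x=z/\sqrt\ell+2$. So the jump
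is at most $4n\Gamma$ times the conditional probability that this message results in
a market fill. For different messages these events are disjoint subsets of $A$.
\end{proof}

In the other direction, dividing one repricing into $m$ small steps reduces its
market fill probability by a factor of almost $m$.

\begin{lem}\label{lem:ramp}
Let $m\ge1$, $0<\eta\le1$ and $x\in\R$. At a stopping time $\sigma$, one can schedule
$m$ messages in $[\sigma,\sigma+\eta\ell)$, the last with price $B_\sigma+x\sqrt\ell$,
with the following property. If no other message is sent in
$[\sigma,\sigma+2\ell)$, then the $Q$-probability, given $\cF_\sigma$, that one of
them results in a market fill is at most
\begin{equation}\label{eq:ramp}
  \frac{C(1+|x|+\log m)^4}{\eta\, m}\exp\Big(-\frac{x_+^2}{2(1+\eta)}\Big),
\end{equation}
where $C$ is an absolute constant. If $x=-2-2\sqrt{\log m}$, then in addition the
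share is unsold at time $\sigma+(1+\eta)\ell$ with conditional probability at most
$1/m$.
\end{lem}

The proof is in the Appendix. We call this schedule a \emph{ramp to offset}
$x\sqrt\ell$, and we call it a \emph{sweep} when $x=-2-2\sqrt{\log m}$. For $m=1$ a
ramp is a single order.

\subsection{Repricing cycles}

Our policies are built from cycles. Let $0<a<b$. A \emph{cycle with offset $a$ and
trigger $b$}, started at time $\sigma$, works as follows.
\begin{itemize}
\item Send a ramp to offset $a$, and watch the gap $G_t=B_\sigma+a-B_t$.
\item End the cycle at the first time $t\ge\sigma+2\ell$ at which $G_t\notin(0,b)$.
\item If $G_t\le0$, the cycle \emph{succeeds}: the share has been sold by time $t$.
If $G_t\ge b$, the next cycle may start.
\end{itemize}
We run cycles from the price path alone, ignoring any earlier fill. This is harmless,
since messages that arrive after the sale have no effect. Given its parameters, the
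length and outcome of a cycle are independent of $\cF_\sigma$.

\section{Repricing under risk aversion}
\label{sec:averse}

In this section $T,\lambda,\kappa>0$ are fixed and $\ell\to0$.

\subsection{The value of $n$ messages}

We begin with the last order. Let $T_g$ be the first time at which $B$ reaches
$g>0$. Without latency, an order resting at distance $g$ over a horizon $t$ has cost
\[
  U(t,g)=\E^Q\Big[\int_0^{T_g\wedge t}e^{\lambda^2r/2}\,dr
  +Ke^{\lambda^2t/2}\one_{\{T_g\ge t\}}\Big].
\]
Put $U(t,g)=0$ for $g\le0$. The function $U$ is nondecreasing in $g$. We show in the
Appendix that, uniformly for $T/2\le t\le T$ and $g\ge0$,
\begin{equation}\label{eq:U}
  U(t,g)=\gamma(t)\,g+O(g^2),
\end{equation}
where
\[
  \gamma(t)=\frac{2}{\lambda^2}\Big[(e^{\lambda\kappa}-1)\sqrt{\frac{2}{\pi t}}
  +\lambda\Big(2e^{\lambda\kappa+\lambda^2t/2}\,\Phi(\lambda\sqrt t)-1\Big)\Big]>0 .
\]

The recursion below has a simple motivation. Ignoring latency and drift, a cycle
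with offset $a$ and trigger $b$ lasts $a(b-a)$ on average and fails with probability
$a/b$. If failure costs $V$, the best trigger is $b=\sqrt V$, and the total cost is
$a(2b-a)$. The offset has to be just large enough to make a market fill negligible
against this cost. Accordingly, for $n\ell<1$ we define
\begin{equation}\label{eq:ab}
\begin{gathered}
  \Lambda=\log\frac1{n\ell},\qquad a_\infty=\sqrt{2\ell\Lambda},\qquad
  a_k=\sqrt{1-2^{-k}}\;a_\infty,\\
  b_1^2=\gamma(T)\,a_1,\qquad b_k^2=a_k(2b_{k-1}-a_k)\quad(k\ge2),\qquad b_k>0 .
\end{gathered}
\end{equation}

\begin{thm}\label{thm:averse}
Fix $T,\lambda,\kappa>0$, and let $\ell\to0$.
\begin{enumerate}
\item[(a)] For each $0<\nu<1$, uniformly over $1\le n\le\ell^{-\nu}$,
\[
  L^*=(1+o(1))\,\frac\lambda2\,b_n^2 .
\]
\item[(b)] For each $\nu>1$, uniformly over $n\ge\ell^{-\nu}$, we have
$L^*=(1+o(1))\,\lambda\ell/2$.
\end{enumerate}
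\end{thm}

The following properties of the recursion are proved in the Appendix. They show, in
particular, that it is well defined for small $\ell$.

\begin{lem}\label{lem:seq}
Fix $0<\nu<1$. For sufficiently small $\ell$ and all $n\le\ell^{-\nu}$, the sequence
$b_k$ is nonincreasing, and for all $k\ge1$,
\begin{equation}\label{eq:seq}
  b_k\ge(1+2^{-k})\,a_\infty,\qquad
  \ell^{1-2^{-k}}\le b_k^2\le8\Lambda\,\ell^{1-2^{-k}} .
\end{equation}
If $k$ and $n\le\ell^{-\nu}$ vary as $\ell\to0$, then $b_k/a_\infty\to1$ if and only if
$k-\log_2\Lambda\to\infty$.
\end{lem}

\begin{cor}\label{cor:averse}
Fix $T,\lambda,\kappa>0$, and let $\ell\to0$.
\begin{enumerate}
\item[(a)] For fixed $n$,
\[
  L^*\sim\frac\lambda2\,C_n\Big(\ell\log\frac1\ell\Big)^{1-2^{-n}},
  \qquad C_1=\gamma(T),\quad C_k=2\sqrt{(2-2^{1-k})\,C_{k-1}} .
\]
\item[(b)] If $n=\ell^{-o(1)}$, then $L^*\ge(1-o(1))\lambda\ell\log(1/\ell)$. Moreover,
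$L^*\sim\lambda\ell\log(1/\ell)$ if and only if $n-\log_2\log(1/\ell)\to\infty$.
\item[(c)] If $n=\ell^{-\nu+o(1)}$ with $0<\nu<1$, then
$L^*\sim(1-\nu)\lambda\ell\log(1/\ell)$.
\end{enumerate}
\end{cor}

\begin{proof}
For fixed $k$ and $n$ we have $b_{k-1}/a_k\to\infty$, so $b_k^2\sim2a_kb_{k-1}$. This
gives (a) by induction. Parts (b) and (c) follow from Lemma \ref{lem:seq}, since
$\frac\lambda2a_\infty^2=\lambda\ell\Lambda$.
\end{proof}

By \eqref{eq:cost}, Theorem \ref{thm:averse} amounts to
$\inf\cost\sim b_n^2$ in case (a) and $\inf\cost\sim\ell$ in case (b). In the proof of
(a) we fix $\eps\in(0,\frac12)$ and write $\gamma=\gamma(T)$. Error terms may depend on
$\eps$, $\nu$ and the fixed parameters, but they are uniform in $n$ and $k$. Note
that $(1-\nu)\log(1/\ell)\le\Lambda\le\log(1/\ell)$.

\subsection{Lower bound}

By Lemma \ref{lem:monotone} we may consider a monotone policy. By \eqref{eq:U} and the
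monotonicity of $U$, there are $\delta\in(0,T/2)$ and $g_0>0$, independent of $\ell$,
such that
\begin{equation}\label{eq:u0}
  u_0(d):=(1-\eps)\gamma\min(d_+,g_0)\le U(T-t,d)\qquad(0\le t\le\delta).
\end{equation}
For $k\ge1$, set
\[
  (z_k,\tilde b_k)=\begin{cases}(1-\eps)\,(a_k,b_k)&\text{if }n\le\Lambda,\\
  (1-\eps)\,(a_\infty,a_\infty)&\text{if }n>\Lambda,\end{cases}
  \qquad\qquad u_k(d)=\tilde b_k^2-(\tilde b_k-d_+)_+^2 .
\]
In both cases $\tilde b_n\sim(1-\eps)b_n$, by Lemma \ref{lem:seq}.

We check the hypotheses of Lemma \ref{lem:verify} for small $\ell$. For $k\ge2$ we
have $u_{k-1}\ge u_k$ because $\tilde b_k$ is nonincreasing. Also $u_0\ge u_1$, because
$u_1(d)\le\min(2\tilde b_1d_+,\tilde b_1^2)$ and $\tilde b_1\to0$. Condition
\eqref{eq:V1} holds because
\[
  u_{k-1}(z_k)=z_k(2\tilde b_{k-1}-z_k)=\tilde b_k^2\quad(k\ge2),\qquad
  u_0(z_1)=(1-\eps)\gamma z_1\ge\tilde b_1^2 .
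\]
For $k\ge1$, the function $u_k$ takes values in $[0,\tilde b_k^2]$ and has Lipschitz
constant $2\tilde b_k$, and $\tilde b_k\ge\sqrt\ell$. So \eqref{eq:V2} holds with
\[
  \Gamma=\max_{1\le k\le n}\frac{2\tilde b_k^2}{f(z_k/\sqrt\ell+4)} .
\]
If $n\le\Lambda$, then \eqref{eq:seq} gives
\[
  n\Gamma\le\max_k\ \ell^{1-2^{-k}}e^{(1-\eps)(1-2^{-k})\Lambda+O(\sqrt\Lambda)}
  \le e^{-\eps\Lambda/2+O(\sqrt\Lambda)} .
\]
If $n>\Lambda$, then
$n\Gamma\le n\ell\,e^{(1-\eps)\Lambda+O(\sqrt\Lambda)}=e^{-\eps\Lambda+O(\sqrt\Lambda)}$.
In both cases $n\Gamma\to0$.

Let $\zeta=\rho\wedge\sigma_n\wedge\delta$. Between messages, $D$ is either infinite or
a Brownian motion with drift $\lambda$ under $Q$. For $k\ge1$, the function $u_k$ is
$C^1$ and piecewise $C^2$ on $(0,\infty)$, with $u_k'\ge0$ and $u_k''\ge-2$. It\^o's
formula therefore gives
\begin{equation}\label{eq:ito}
  \tilde b_n^2=u_n(\infty)\le\E^Q\big[\zeta+u_{k_\zeta}(D_\zeta)+S\big].
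\end{equation}
By \eqref{eq:rho} we have $\tau\ge\zeta$, so the cost in \eqref{eq:cost} accrued before
$\zeta$ is at least $\zeta$. There are three possibilities at time $\zeta$.
\begin{itemize}
\item If $\zeta=\rho$, then $u_{k_\zeta}(D_\zeta)=0$.
\item If $\zeta=\sigma_n<\rho$, then $Y_t\ge X_\zeta$ for all $t$. The cost accrued from
$\zeta$ on has conditional expectation at least $U(T-\zeta,X_\zeta-B_\zeta)$. By
\eqref{eq:u0}, this is at least $u_0(D_\zeta)$.
\item Otherwise $\zeta=\delta$ and $k_\zeta\ge1$, so that
$u_{k_\zeta}(D_\zeta)\le\tilde b_1^2\le\eps\zeta$ for small $\ell$.
\end{itemize}
Hence $\E^Q[\zeta+u_{k_\zeta}(D_\zeta)]\le(1+\eps)\cost$. Lemma \ref{lem:verify} gives
$\E^QS\le4n\Gamma\cost/K$. Substituting in \eqref{eq:ito}, we obtain
\[
  (1-o(1))(1-\eps)^2\,b_n^2\le(1+\eps+o(1))\,\cost
\]
for every policy. Since $\eps$ is arbitrary, this is the lower bound in (a). The lower
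bound in (b) is immediate, because $\tau\ge\ell$ implies $\cost\ge\ell$.

\subsection{An asymptotically optimal policy}

Put
\[
  j=\min(n,\lfloor\Lambda\rfloor),\qquad m=\lfloor n/j\rfloor,\qquad
  \hat a_k=(1+\eps)a_k,\qquad \hat b_k=(1+\eps)b_k .
\]
All ramps use $m$ messages and $\eta=\eps$. In particular, when $n\le\Lambda$ each ramp
is a single order. The policy is as follows.
\begin{itemize}
\item For $k=j,j-1,\dots,2$ in turn, until one succeeds, run a cycle with offset
$\hat a_k$ and trigger $(1+\eps)\hat b_{k-1}$. The first cycle starts at time $0$.
\item If none succeeds, send a ramp to offset $\hat a_1$ and leave the order in place
until $T$.
\item If a cycle is still running $\ell^{1/4}$ after its start, send nothing further.
\end{itemize}
At most $jm\le n$ messages are sent, all before time $\Lambda\ell^{1/4}+\ell=o(1)$.

\subsubsection{Rare events}
Every trigger is at most $3b_1$. In any time interval of length $9b_1^2$, the gap leaves
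an interval of length $3b_1$ with probability at least $\frac12$. Since
$b_1^2=\gamma\sqrt{\ell\Lambda}$, the third rule is invoked with probability $o(\ell)$. The
quantity inside the expectation in \eqref{eq:cost} is bounded, so this event
contributes $o(\ell)$ to $\cost$.

Let $q_k$ be the bound \eqref{eq:ramp} for the ramp to offset $\hat a_k$. Since
$m\ge n/(2\Lambda)$, we obtain from \eqref{eq:seq} that
\begin{equation}\label{eq:qk}
  q_k\le\frac{C\Lambda^5}{n}(n\ell)^{(1+\eps)(1-2^{-k})}
  \le C\Lambda^5e^{-\eps\Lambda/2}\,\ell^{1-2^{-k}}=o(b_k^2).
\end{equation}
A market fill costs at most $K'=Ke^{\lambda^2T/2}$.

\subsubsection{The last order}
Suppose that the last ramp starts at time $\sigma=o(1)$. The gap at time
$\sigma+2\ell$ differs from $\hat a_1$ by $O(\sqrt\ell)$ in $L^2(Q)$. By \eqref{eq:U} and
\eqref{eq:qk}, the conditional expected cost from time $\sigma$ on is at most
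\[
  (1+o(1))\big(\gamma\hat a_1+O(\sqrt\ell+a_1^2)\big)+K'q_1=(1+\eps+o(1))\,b_1^2 .
\]
For small $\ell$ this is at most $V_1:=\hat b_1^2$.

\subsubsection{The earlier cycles}
Let $\varsigma_k$ be the length of cycle $k$ and $p_k$ its probability of failure under
$Q$, both without the third rule. Define
\[
  V_k=\E^Q\varsigma_k+K'q_k+p_kV_{k-1}\qquad(2\le k\le j).
\]
The weight $e^{\lambda^2t/2}$ in \eqref{eq:cost} is $1+o(1)$ until the last ramp starts.
Hence $\cost\le(1+o(1))V_j+o(\ell)$. We claim that, for small $\ell$,
\begin{equation}\label{eq:claim}
  V_k\le(1+2\eps)\,\hat b_k^2\qquad(1\le k\le j).
\end{equation}
This holds for $k=1$. Suppose that it holds for $k-1$, and write $a=\hat a_k$,
$b=(1+\eps)\hat b_{k-1}$ and $V=(1+2\eps)\hat b_{k-1}^2\le b^2$. Put
\[
  \Upsilon(g)=g(b-g)+Vg/b\qquad(0\le g\le b),
\]
and extend $\Upsilon$ by constants outside $[0,b]$. For a driftless gap started at $g$,
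$\Upsilon(g)$ is the mean exit time from $(0,b)$ plus $V$ times the probability of exiting
upward. At the exit time, the Girsanov density for the drift is at most $e^{\lambda b}$.
The function $\Upsilon$ has Lipschitz constant $2b$, and after the initial period of
length $2\ell$ the gap differs from $a$ by $O(\sqrt\ell)$ in mean. Therefore
\[
  V_k\le e^{\lambda b}\,\Upsilon(a)+O(b\sqrt\ell)+2\ell+K'q_k .
\]
We have $\hat b_k^2=a(2\hat b_{k-1}-a)\ge a\hat b_{k-1}$ and $a\ge\sqrt{\ell\Lambda}$. With
\eqref{eq:qk}, this shows that the last three terms are $o(\hat b_k^2)$. Moreover,
\[
  \Upsilon(a)=\hat b_k^2+\Big(\eps+\frac{\eps}{1+\eps}\Big)a\hat b_{k-1}
  \le\Big(1+2\eps-\frac{\eps^2}{1+\eps}\Big)\hat b_k^2 .
\]
Since $e^{\lambda b}=1+o(1)$ and all errors are uniform in $k$, \eqref{eq:claim} follows.

By Lemma \ref{lem:seq} we have $b_j\sim b_n$. Thus
$\cost\le(1+2\eps)(1+\eps)^2(1+o(1))\,b_n^2$, which completes the proof of (a).

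For (b), send a single sweep at time $0$ with $m=\lceil\ell^{-\nu}\rceil$ and $\eta=\eps$.
Lemma \ref{lem:ramp} gives
\[
  \cost\le(1+\eps+o(1))\,\ell+O\big((\log m)^4/m\big)=(1+\eps+o(1))\,\ell .
\]
This completes the proof of Theorem \ref{thm:averse}. \qed

\subsection{Discussion}

The policy above gives up on an order as soon as the bid has moved a short distance
away. A policy that has to wait for the end of a window cannot do this.

\begin{prop}\label{prop:windows}
Fix $T,\lambda,\kappa>0$. There is a constant $C$ such that the following holds for small
$\ell$ and all $0<\Delta\le T$. A policy that sends its first message at time $0$, and
sends no lower price before time $\Delta$, has
\[
  L\ge C^{-1}\min\Big(\Delta,\sqrt{\Delta\,\ell\log(1/\ell)}\Big).
\]
\end{prop}

\begin{proof}
By \eqref{eq:cost}, it suffices to prove such a bound for $\cost$. Condition on the first
offset $g$. If $g\le\frac12\sqrt{\ell\log(1/\ell)}$, then
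$\cost\ge K\,Q(B_\ell>g)\ge K\ell^{1/8+o(1)}$, which is more than enough. Otherwise
$\tau\ge T_g\wedge\Delta$, so
$\cost\ge\Delta\,P(T_g\ge\Delta)=\Delta\,(2\Phi(g/\sqrt\Delta)-1)$.
\end{proof}

With $\Delta=T/n$, this gives the statements about equal windows made in the
Introduction. In particular, for small latency, two well-timed orders do better than any
fixed number of equal windows.

The fees and the deadline enter Theorem \ref{thm:averse}(a) only through $\gamma(T)$. By
Corollary \ref{cor:averse}(a), the constant $C_n$ is proportional to $\gamma(T)^{2^{1-n}}$.
Once $n-\log_2\Lambda\to\infty$, the leading term depends on neither.

The theorem does not give the leading term in the transition range
$n=\ell^{-1+o(1)}$. There, monotonicity in $n$ shows only that the loss is at least
$(1-o(1))\lambda\ell/2$ and is $o(\ell\log(1/\ell))$.

\section{Repricing against a deadline}
\label{sec:neutral}

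We now take $\lambda=0$. Waiting is then free, and the seller faces two risks: a market
fill, and an unsold share at the deadline. We have $L^*=\kappa p^*$, where
$p^*=\inf P(A)$. By Brownian scaling, $p^*$ depends only on $T/\ell$ and $n$.

\subsection{The rate function}

For $0<\theta<\pi/2$, put $\beta(\theta)=-\log\sin\theta$ and
\[
  \sN(\theta)=\int_0^\theta\frac{2\vartheta}{\beta(\vartheta)^2}\,d\vartheta,\qquad
  \sT(\theta)=\frac{2\theta^2}{\beta(\theta)^2}-2\sN(\theta),\qquad
  \sV(\theta)=\frac{\theta^2}{\beta(\theta)} .
\]
Define $v(t,k)$ for $t,k>0$ by
\begin{equation}\label{eq:v}
  v\big(c^2\,\sT(\theta),\,c\,\sN(\theta)\big)=c\,\sV(\theta),\qquad c>0,\quad 0<\theta<\pi/2 .
\end{equation}
The next lemma is proved in the Appendix.

\begin{lem}\label{lem:rate}
Equation \eqref{eq:v} defines a smooth function on $(0,\infty)^2$, with the following
properties.
\begin{enumerate}
\item[(a)] We have $v(t,k)=\sqrt t\,F(k/\sqrt t)$, where $F$ is increasing,
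$F(\xi)\sim\xi\log(1/\xi)$ as $\xi\to0$, and $F(\xi)\to\pi/\sqrt8$ as $\xi\to\infty$.
\item[(b)] At the point with parameters $(c,\theta)$, we have
$\partial_tv=\beta/(4c)$ and $\partial_kv=\beta$. In particular
$2\sqrt{v\,\partial_tv}=\theta$, and
\begin{equation}\label{eq:pde}
  e^{-\partial_kv}=\sin\big(2\sqrt{v\,\partial_tv}\big).
\end{equation}
\item[(c)] For fixed $c$, the equations $r=c^2(\sT+4\sN)(\theta)$ and $w=c\,\sV(\theta)$
define a smooth, increasing, concave function $w(r)$ on $(0,\infty)$, with $w(0+)=0$ and
$w'=\beta/(4c)$.
\end{enumerate}
\end{lem}

\begin{thm}\label{thm:neutral}
As $T/\ell\to\infty$, uniformly over all $n\ge1$,
\[
  \log\frac1{p^*}=(1+o(1))\big(v(T/\ell,n)+\log n\big).
\]
\end{thm}

By Lemma \ref{lem:rate}(a), $p^*=(\ell/T)^{n/2+o(1)}$ for fixed $n$. If
$n/\sqrt{T/\ell}\to\infty$ and $\log n=o(\sqrt{T/\ell})$, then
\[
  p^*=\exp\Big(-(1+o(1))\,\pi\sqrt{\frac{T}{8\ell}}\,\Big).
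\]

For the proof we take $\ell=1$. Let $\psi(x)=\sin x$ on $[0,\pi/2]$, with $\psi=0$ to the
left of this interval and $\psi=1$ to the right.

\subsection{Lower bound}

We prove a bound that holds for all $T>1$ and $n\ge1$, with an absolute constant $C$:
\begin{equation}\label{eq:lower}
  p^*\ge\frac{1}{Cn}\exp\big(-\bar v-4\sqrt{2\bar v}\big),\qquad \bar v=v(T+1,n).
\end{equation}
This suffices for one half of the theorem. Indeed, Lemma \ref{lem:rate}(a) gives
$v(T,1)\le v(T,n)\le\bar v\le\sqrt{1+1/T}\;v(T,n)$, and $v(T,1)\to\infty$.

The idea is to count each message as $\mu$ units of time, for a suitable $\mu$. Let $c$ be
the scale parameter of the point $(T+1,n)$ in \eqref{eq:v}. Put $\mu=4c$, and let $w$ be
the function in Lemma \ref{lem:rate}(c). Then $w(T+1+\mu n)=\bar v$. Put
\[
  \omega(r)=\sqrt{2w'(r)},\qquad z(r)=\sqrt{2w(r)} .
\]
The function $\omega$ is decreasing, and
\begin{equation}\label{eq:ident}
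  \omega z=\theta<\pi/2,\qquad e^{\mu w'}\sin(\omega z)=1 .
\end{equation}
With $r=T+1-t+\mu k\ge1$, define
\[
  u_k(t,d)=e^{-w(r)}\,\psi(\omega(r)d),\qquad z_k(t)=z(r).
\]

We check the hypotheses of Lemma \ref{lem:verify}. Since $w$ increases and $\omega$
decreases, $u_{k-1}\ge u_k$. By concavity of $w$ and \eqref{eq:ident},
\[
  u_{k-1}(t,z(r))\ge e^{-w(r)+\mu w'(r)}\sin(\omega(r)z(r))=e^{-w(r)}=u_k(t,\infty),
\]
which is \eqref{eq:V1}. Concavity also gives $w'(r)\le w(r)/r\le w(r)$. Hence $\omega\le z$,
so $\omega^2\le\omega z<\pi/2$. It follows that
\[
  u_k(t,d)-u_k(t,d')\le2e^{-z^2/2}\min(d-d',1).
\]
Since $z\le\sqrt{2\bar v}$, condition \eqref{eq:V2} holds with
$\Gamma=2\sqrt{2\pi}\,e^{8+4\sqrt{2\bar v}}$.

On $(0,\infty)$ the function $\psi$ is $C^1$ and piecewise $C^2$, with $\psi'\ge0$ and
$\psi''\ge-\psi$. Therefore, for $d>0$,
\[
  \partial_tu_k+\tfrac12\partial_d^2u_k
  =e^{-w}\Big(\frac{\omega^2}{2}(\psi+\psi'')-\omega'd\,\psi'\Big)\ge0 ,
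\]
and $u_k(t,\infty)$ increases with $t$. So for a monotone policy, $u_{k_t}(t,D_t)$ has
nonnegative drift between messages, up to time $\rho$. It starts from $e^{-\bar v}$, is at
most $1$, and vanishes at $\rho$. By It\^o's formula, \eqref{eq:rho} and Lemma
\ref{lem:verify},
\[
  e^{-\bar v}\le P(\rho>T)+\E S\le(1+4n\Gamma)\,P(A).
\]
In view of Lemma \ref{lem:monotone}, this proves \eqref{eq:lower}.

\subsection{An asymptotically optimal policy}

To prove the other half uniformly in $n$, it suffices to consider sequences along which
$T\to\infty$ and $n/\sqrt T\to\xi_0\in[0,\infty]$.

\subsubsection{Few messages}
Suppose that $\xi_0=0$. Put $\xi=n/\sqrt T$ and $M=n\log(1/\xi)$. Then $v(T,n)\sim M$ and
$\log n=o(M)$. Use $n$ equal windows, and at the start of each send one order with offset
$a=\sqrt{2M}$. Each order results in a market fill with probability at most $e^{-M}$.

A Brownian motion stays below $g>0$ for time $t$ with probability at most $g/\sqrt t$. So
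the bid stays below the order from its arrival to the end of its window with probability
at most
\[
  \frac{a+1}{\sqrt{T/n-1}}\le C\xi\sqrt{\log(1/\xi)} .
\]
These events are independent across windows. Hence
\[
  P(A)\le ne^{-M}+\big(C\xi\sqrt{\log(1/\xi)}\big)^n=e^{-(1-o(1))M}.
\]

\subsubsection{Many messages}
Suppose that $\xi_0>0$. Fix a finite $\xi\in(0,\xi_0)$ and $\eps\in(0,\frac12)$. Put
$j=\lfloor\xi\sqrt T\rfloor$ and $m=\lfloor n/(j+1)\rfloor$, so that $m\ge1$ for large $T$.
All ramps use $m$ messages and $\eta=\eps$. The state is $(t,k)$, where $t$ is the time
left until $T-3$ and $k$ is the number of cycles left. The policy starts from $(T-3,j)$
and proceeds as follows until a cycle succeeds.
\begin{itemize}
\item If $v(t,k)\ge\eps\sqrt T$, run a cycle with offset $a$ and trigger $b$ given by
\begin{equation}\label{eq:policy}
  a=\sqrt{2v},\qquad b=\frac{\pi}{2\omega},\qquad\text{where }\omega=\sqrt{2\,\partial_tv} .
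\end{equation}
Cut the cycle off after time $T^{3/4}$, and count that as a failure. After a failed cycle
of length $\varsigma$, the new state is $(t-\varsigma,k-1)$.
\item If $v(t,k)<\eps\sqrt T$, send a sweep and nothing further.
\end{itemize}
By Lemma \ref{lem:rate}(b), $\omega a=\theta<\pi/2$. Thus $a<b$ and
$\sin(\omega a)=e^{-\beta}$, where $\beta=\partial_kv$.

Whenever a cycle starts, the scaled state $(t/T,k/\sqrt T)$ lies in
\[
  \{(t',k')\in(0,1]\times(0,\xi]:v(t',k')\ge\eps\}.
\]
This is a compact subset of $(0,\infty)^2$, because
$v(t',k')\le\min(F(k'),\pi\sqrt{t'/8})$ there. One cycle moves the scaled state by
$O(T^{-1/4})$. So for large $T$, both $t$ and $k$ remain positive. The policy therefore
respects its budget, and the sweep is complete before the deadline.

Compactness also gives the following estimates, uniformly over the states at which a cycle
starts. The number $\beta$ is bounded away from $0$ and $\infty$, and $\omega^2$ is of exact
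order $T^{-1/2}$. Moreover, for $\varsigma\le T^{3/4}$,
\begin{equation}\label{eq:linear}
  v(t,k)-v(t-\varsigma,k-1)\le(1+o(1))\big(\omega^2\varsigma/2+\beta\big).
\end{equation}

We next estimate $\E[e^{\omega^2\varsigma/2};\,\text{failure}]$. After the initial period of
length $2$, the process $e^{\omega^2r/2}\sin(\omega G_r)$ is a nonnegative local martingale
in $r$ while $G\in(0,b)$, and $\sin(\omega b)=1$. So failure by an upward exit contributes at
most
\[
  e^{\omega^2}\,\E\,\psi\big(\omega(a-B_2)\big)\le e^{\omega^2}\big(\sin(\omega a)+2\omega\big)
  =e^{-\beta}+o(1).
\]
A Brownian motion stays in $(0,b)$ for time $r$ with probability at most
$Ce^{-\pi^2r/(2b^2)}=Ce^{-2\omega^2r}$. So failure by the cutoff contributes
$O(\exp(-\frac32\omega^2T^{3/4}))=o(1)$.

Put $\Pi=e^{-(1-\eps)v}$. Combining these two estimates with \eqref{eq:linear}, we find that
for large $T$,
\[
  \E\big[\Pi(t-\varsigma,k-1);\,\text{failure}\big]
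  \le\Pi(t,k)\,e^{(1-\eps/2)\beta}\big(e^{-\beta}+o(1)\big)\le\Pi(t,k).
\]
Thus the value of $\Pi$ at successive states is a supermartingale, if we set it to zero
after a success and stop it at the sweep. Its initial value is $\Pi_0=\Pi(T-3,j)$.

Let $R=C\eps^{-1}(\sqrt T+\log m)^4$, with $C$ large. By Lemma \ref{lem:ramp}, a cycle started
in state $(t,k)$ results in a market fill with probability at most
\[
  \frac Rm\,e^{-v(t,k)/(1+\eps)}\le\frac Rm\,\Pi(t,k).
\]
By the supermartingale property, all cycles together contribute at most $jR\Pi_0/m$ to
$P(A)$. At the sweep we have $\Pi\ge e^{-\eps\sqrt T}$, so the sweep is reached with
probability at most $\Pi_0e^{\eps\sqrt T}$. It then results in a market fill, or leaves the
share unsold, with conditional probability at most $R/m$. Therefore
\[
  P(A)\le\frac Rm\,\Pi_0\,\big(j+e^{\eps\sqrt T}\big).
\]
Now $\log m=\log n-O(\log T)$, $\log R=o(\sqrt T+\log n)$, and
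$v(T-3,j)\sim F(\xi)\sqrt T$. Hence
\[
  \log\frac1{P(A)}\ge(1-o(1))\log n+\big((1-\eps)F(\xi)-\eps-o(1)\big)\sqrt T .
\]
Letting $\eps\downarrow0$ and $\xi\uparrow\xi_0$ completes the proof of Theorem
\ref{thm:neutral}. \qed

\subsection{Discussion}

Equation \eqref{eq:pde} plays the role of the Bellman equation on the exponential scale. The
offset $a=\sqrt{2v}$ makes a market fill about as unlikely as a failure of the whole remaining
plan. The trigger $b=\pi a/(2\theta)$ balances the use of time against the use of messages.

When messages are plentiful, $\theta$ is close to $\pi/2$ and the trigger is close to the
offset. The policy \eqref{eq:policy} then becomes an order that trails a falling bid. In the
original units, with time $t$ left, its offset is approximately
\[
  a=\big(\pi^2\ell\,t/2\big)^{1/4}.
\]
Up to a constant, this is the geometric mean of the price uncertainty over one latency period
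and the price uncertainty over the remaining horizon.

Theorem \ref{thm:neutral} determines $p^*$ on the logarithmic scale only. We do not identify
its prefactor, or the exact optimal policy at a fixed latency.

\appendix
\section{Calculations}

\begin{proof}[Proof of Lemma \ref{lem:ramp}]
Take $\ell=1$, $\sigma=0$ and $B_0=0$, so that the drift lies in $[-1,0]$. If $m=1$, send one
order at price $x$. It is marketable with probability at most $e^{-x_+^2/2}$.

If $m\ge2$, put $\bar x=x_++\sqrt{2\log m}$ and $h=(\bar x-x)/(m-1)$. For $0\le i<m$, send the
price $\bar x-ih$ at time $i\eta/m$. It arrives at $t_i=1+i\eta/m$. Message $0$ is marketable
with probability at most $e^{-\bar x^2/2}\le e^{-x_+^2/2}/m$.

Let $i\ge1$, and put $H=1+\bar x+|x|$, so that $h\le2H/m\le H$. On $[1,t_i)$ the quote lies on
or below the line
\[
  t\mapsto\bar x+h-hm(t-1)/\eta .
\]
A market fill by message $i$ requires $B$ to stay below this line on $[1,t_i)$, with $B_{t_i}$ in
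the interval $I=[\bar x-ih,\bar x-ih+h]\subset[x,\bar x]$. Given $B_1$ and $B_{t_i}\in I$,
formula \eqref{eq:bridge} bounds the probability of staying below the line by
\[
  \frac{2hm}{i\eta}\,(\bar x+h-B_1)_+ .
\]
Given $B_{t_i}=y\in I$, the variable $B_1$ is normal with mean $y/t_i$ and variance less than
$1$. So the conditional mean of $(\bar x+h-B_1)_+$ is at most $\bar x+h+|y|+1\le3H$. The density
of $B_{t_i}$ on $I$ is at most $e^{-x_+^2/(2(1+\eta))}$, and $I$ has length $h$. Thus message $i$
results in a market fill with probability at most
\[
  \frac{6h^2Hm}{i\eta}\,e^{-x_+^2/(2(1+\eta))}\le\frac{24H^3}{\eta\, m\,i}\,e^{-x_+^2/(2(1+\eta))} .
\]
Summing over $i$ gives \eqref{eq:ramp}.

After a sweep, the share can be unsold at time $1+\eta$ only if
$B_{1+\eta}\le-2-2\sqrt{\log m}$. This variable has mean at least $-2$ and variance at most $2$,
so the probability is at most $1/m$.
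\end{proof}

\begin{proof}[Proof of \eqref{eq:U}]
Undoing the change of measure in \eqref{eq:cost} and using the reflection principle, we get, for
$g\ge0$,
\begin{align*}
  1+\frac{\lambda^2}{2}U(t,g)
  &=e^{-\lambda g}P(T_g<t)+e^{\lambda\kappa}\,\E\big[e^{-\lambda B_t};\,T_g\ge t\big]\\
  &=2e^{-\lambda g}\,\Phi\Big(-\frac g{\sqrt t}\Big)
  +e^{\lambda\kappa+\lambda^2t/2}\Big[\Phi\Big(\lambda\sqrt t+\frac g{\sqrt t}\Big)
  -e^{-2\lambda g}\,\Phi\Big(\lambda\sqrt t-\frac g{\sqrt t}\Big)\Big].
\end{align*}
The integral used here also appears in the Appendix of \cite{MSS}. The right side is smooth in
$(t,g)$ and bounded for $T/2\le t\le T$, $g\ge0$. At $g=0$ it equals $1$, and its derivative in
$g$ is
\[
  -\lambda-\sqrt{\frac2{\pi t}}
  +e^{\lambda\kappa}\Big(\sqrt{\frac2{\pi t}}+2\lambda e^{\lambda^2t/2}\Phi(\lambda\sqrt t)\Big)
  =\frac{\lambda^2}{2}\gamma(t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:seq}]
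Put $w_k=b_k/a_\infty$. Since $w_1$ is a constant multiple of $(\ell\Lambda)^{-1/4}$, we have
$\frac32\le w_1\le2\ell^{-1/4}$ for small $\ell$. The expression $a(2b-a)$ increases in both
variables when $0\le a\le b$. Let $k\ge2$ and $x=2^{-k}$, and suppose that $w_{k-1}\ge1+2x$. Since
$a_k\ge(1-x)a_\infty$ and $x\le\frac14$,
\[
  w_k^2\ge(1-x)(1+5x)\ge(1+x)^2 .
\]
This proves the first bound in \eqref{eq:seq} by induction. The sequence is nonincreasing because
$b_k^2=b_{k-1}^2-(b_{k-1}-a_k)^2$.

We now have
\begin{equation}\label{eq:sandwich}
  a_kb_{k-1}\le b_k^2\le2a_\infty b_{k-1}.
\end{equation}
For small $\ell$, both $a_k$ and $b_1^2$ are at least $\sqrt\ell$. The left inequality then gives
$b_k^2\ge\ell^{1-2^{-k}}$ by induction. The right inequality gives
\[
  w_k/2\le(w_1/2)^{2^{1-k}}\le\ell^{-2^{-k-1}},
\]
which is the upper bound in \eqref{eq:seq}.

In particular, $w_k$ is bounded by a constant depending only on $\nu$ when $k\ge\log_2\Lambda$. We
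also have $1\le w_k\le\sqrt{2w_{k-1}-1}$. The map $w\mapsto\sqrt{2w-1}$ is increasing, and its
iterates decrease to $1$ from any starting point $w\ge1$. So $w_k\to1$ if
$k-\log_2\Lambda\to\infty$.

Conversely, \eqref{eq:sandwich} gives $\log w_k\ge\frac12\log w_{k-1}-2^{-k}$. Hence, for small
$\ell$,
\[
  2^k\log w_k\ge2\log w_1-k\ge\Lambda/3-k .
\]
If $k\le\log_2\Lambda+M$ with $M$ fixed, then $\log w_k\ge2^{-M-2}$ for small $\ell$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rate}]
Using $\beta'=-\cot\theta$, we compute
\[
  \sN'=\frac{2\theta}{\beta^2},\qquad \sT'=\frac{4\theta^2\cot\theta}{\beta^3},\qquad
  \sV'=\frac{2\theta}{\beta^2}\Big(\beta+\frac\theta2\cot\theta\Big).
\]
All three functions vanish at $0+$. They increase to $\infty$ at $\pi/2$, where
$\beta\sim(\pi/2-\theta)^2/2$. Moreover,
\[
  \frac{\sN'}{\sV'}=\frac1{\beta+\frac\theta2\cot\theta},\qquad
  \frac{\sT'}{(\sV^2)'}=\frac1{\theta\beta\tan\theta+\theta^2/2}.
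\]
The first denominator decreases strictly from $\infty$ to $0$. The second has derivative
$\beta(\tan\theta+\theta\sec^2\theta)>0$, and increases from $0$ to $\pi^2/8$.

If $g_1(0+)=g_2(0+)=0$, $g_2'>0$, and $g_1'/g_2'$ is strictly monotone, then
\[
  \Big(\frac{g_1}{g_2}\Big)'=\frac{g_2'}{g_2}\Big(\frac{g_1'}{g_2'}-\frac{g_1}{g_2}\Big)
\]
is strictly positive or strictly negative accordingly. With l'H\^opital's rule, it follows that
$\sN/\sV$ has positive derivative and runs from $0$ to $\infty$. Likewise $\sT/\sV^2$ has negative
derivative and runs from $\infty$ to $8/\pi^2$. Therefore $\xi=\sN/\sqrt{\sT}$ is a diffeomorphism of
$(0,\pi/2)$ onto $(0,\infty)$, and $F=\sV/\sqrt{\sT}$ increases from $0$ to $\pi/\sqrt8$. This shows
that $v$ is well defined and smooth, with $v(t,k)=\sqrt t\,F(k/\sqrt t)$.

As $\theta\to0$, we have $\beta\sim\log(1/\theta)$, $\sN\sim\theta^2/\beta^2$ and
$\sT\sim2\theta^2/\beta^3$. So $\xi\sim\theta/\sqrt{2\beta}$ and
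$F/\xi=\sV/\sN\sim\beta\sim\log(1/\xi)$. This proves (a).

Differentiating \eqref{eq:v} in $c$ and in $\theta$ gives
\[
  2c\,\sT\,\partial_tv+\sN\,\partial_kv=\sV,\qquad c\,\sT'\,\partial_tv+\sN'\,\partial_kv=\sV' .
\]
This system is nonsingular because $\xi'>0$. The identities
\[
  \beta\,(\sT/2+\sN)=\sV,\qquad\beta\,(\sT'/4+\sN')=\sV'
\]
show that its solution is the one stated in (b). The second identity also gives
$w'=\sV'/(c(\sT'+4\sN'))=\beta/(4c)$. This is positive and decreasing in $\theta$, which proves (c).
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ba} J. Bartroff, \emph{Optimal multistage sampling in a boundary-crossing problem},
Sequential Anal. \textbf{25} (2006), 59--84; arXiv:1105.2322.

\bibitem{BHS} P. Bergault, Y. Hafsi, and L. S\'anchez-Betancourt, \emph{Trading in CEXs and DEXs
with priority fees and stochastic delays}, arXiv:2602.10798 (2026).

\bibitem{BMP} A. Biswas, S. N. Majumdar, and A. Pal, \emph{Target search optimization by threshold
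resetting}, arXiv:2504.13501 (2025).

\bibitem{BP} B. Bruder and H. Pham, \emph{Impulse control problem on finite horizon with execution
delay}, Stochastic Process. Appl. \textbf{119} (2009), 1436--1469.

\bibitem{CJS} \'A. Cartea, S. Jaimungal, and L. S\'anchez-Betancourt, \emph{Latency and liquidity
risk}, arXiv:1908.03281 (2019).

\bibitem{CS} \'A. Cartea and L. S\'anchez-Betancourt, \emph{Optimal execution with stochastic
delay}, Finance Stoch. \textbf{27} (2023), 1--47.

\bibitem{FR} T. Fabre and V. Ragel, \emph{Interpretable ML for high-frequency execution},
arXiv:2307.04863 (2023).

\bibitem{GW} X. Gao and Y. Wang, \emph{Optimal market making in the presence of latency}, Quant.
Finance \textbf{20} (2020); arXiv:1806.05849.

\bibitem{GI} P. W. Glynn and D. L. Iglehart, \emph{Trading securities using trailing stops},
Management Sci. \textbf{41} (1995), 1096--1106.

\bibitem{LM} C.-A. Lehalle and O. Mounjid, \emph{Limit order strategic placement with adverse
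selection risk and the role of latency}, arXiv:1610.00261 (2016).

\bibitem{MSS} C. Ma, G. P. Saggese, and P. Smith, \emph{The effect of latency on optimal order
execution policy}, arXiv:2504.00846 (2025).

\bibitem{Mac} V. Maciejewski, \emph{Model-free passive execution via order-level shadowing},
arXiv:2609.18019 (2026).

\bibitem{MS} C. C. Moallemi and M. Sa\u{g}lam, \emph{The cost of latency in high-frequency
trading}, Oper. Res. \textbf{61} (2013), 1070--1086.

\bibitem{PRCS} V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, \emph{Batched bandit
problems}, Ann. Statist. \textbf{44} (2016), 660--681.

\end{thebibliography}

\end{document}
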